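# A SHORT DERIVATION OF THE CRITICAL VALUES IN A TWO-ARMED BANDIT PROBLEM WITH ONE ARM KNOWN AND LIMITED PULLS

Claude

*Autonomous unpublished manuscript*

**Abstract** The finite-horizon bandit problem of Hamada and Ross, in which one arm is known and each arm has a quota of pulls, is treated by interchanging the first two pulls. Under their conditions on the model, and for positive weights that strictly decrease from each stage to the next, this gives a short proof that a critical value specifies the optimal strategy. The stopping property which they assume is needed neither for this nor for monotonicity in the two quotas. When it holds, their remaining inequalities follow at once, and their solution of the exponential case follows from Taylor's formula. The stopping property is proved for weights with positive log-concave increments and is shown to fail for some regular weights.

## 1. Introduction

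A decision maker must pull one of two arms, $a_0$ and $a_1$, at each of $n$ stages. The quota of $a_0$ is $k$ pulls and that of $a_1$ is $l$ pulls, where $k+l\ge n+1$. A pull of $a_1$ has mean cost 1. A pull of $a_0$ has a cost $Z$ whose distribution contains an unknown parameter, which has a conjugate prior indexed by $(x,y)$. A cost paid with $j$ stages to go has weight $\beta_j$, and the expected weighted total is to be minimized.

The main theorem of Hamada and Ross [6, Theorem 2] gives a critical value $s_n(k,l;y)$ such that $a_0$ is optimal for $x$ below it and $a_1$ is optimal for $x$ above it. Their Theorem 3 compares these values, and their Theorem 4 computes them for exponential costs. The weights are assumed to satisfy $\beta_n>\cdots>\beta_1>0$ and to have a stopping property. The proof of the main theorem passes through a stopping problem and four lemmas, one of which refers to Hamada [3] for its key step. The exponential case is verified by an induction with term-by-term integration. We know of no other proof of these results. The related scheduling problem with $k+l=n$ is studied by Hamada and Glazebrook [4].

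Our starting point is the identity obtained by interchanging the first two pulls. For bandits without quotas it is due to Berry [1]. Yu [8, Proposition 1] combines it with stochastic ordering to prove that the advantage of an arm is monotone in its prior mean, and cites Rieder and Wagner [5] for extensions. We borrow both ideas. What is added is that the identity survives the quotas, and that a two-sided bound on increments then gives continuity, strict monotonicity and unboundedness together. This replaces the four lemmas and the reduction to a stopping problem. In the exponential case, differentiating the optimality equation replaces the integrations.

Avoiding the stopping property has a further benefit. Theorem 1 of [6] asserts it for monotone weights that are regular in the sense of Berry and Fristedt [2], but we show that this assertion fails for geometric weights.

Section 2 gives the model, the identity and a valid sufficient condition for the stopping property. Section 3 proves the main theorem and the comparisons. Section 4 treats exponential costs. Theorems 2, 3 and 4 correspond to the theorems with the same numbers in [6], and their proofs use no result of [6].

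## 2. Formulation by dynamic programming.

Let $p=(x,y)$ range over $S=S_x\times S_y$, where $S_x$ is an interval. Let $h(z|p)$ be the predictive density of $Z$, and let $(\varphi(p;z),\psi(p;z))$ be the posterior parameter. Put

$$R(p)=E[Z|p],\qquad PF(p)=E[F(\varphi(p;Z),\psi(p;Z))\,|\,p].$$

The tower property of conditional expectation gives

$$PR=R. \tag{1}$$

Write $(x,y)\preceq(x',y')$ if $x\le x'$ and $y\ge y'$, and call a function *increasing* if it is nondecreasing in this order. The following conditions of [6] hold throughout.

$A_1$: $\varphi(p;z)$ and $-\psi(p;z)$ are increasing in $p$ and nondecreasing in $z$.

$A_2$: If $p\preceq q$, then $h(\cdot|q)$ dominates $h(\cdot|p)$ in the likelihood ratio order.

$A_3$: $R$ is positive and finite.

$A_4$: For each $y$, $R(\cdot,y)$ has infimum 0 and supremum $\infty$.

$A_5$: $R$ is continuous and strictly increasing in $x$, and strictly decreasing in $y$.

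In [6], $A_5$ is stated as a consequence of $A_2$ and used throughout. We list it because the weak inequalities of $A_2$ alone give only weak monotonicity. The continuity of $\varphi$ and $\psi$ assumed there is not needed.

Likelihood ratio dominance implies stochastic dominance, that is, it orders the expectations of all integrable nondecreasing functions (see Ross [7]). If $F$ is increasing, then by $A_1$ the integrand of $PF$ is increasing in $p$ and nondecreasing in $z$. Hence, for $|F|$ bounded by a multiple of $1+R$,

$$F\text{ is increasing}\ \Longrightarrow\ PF\text{ is increasing}. \tag{2}$$

We allow a quota to exceed $n$, in which case it is equivalent to the quota $n$. Let $C_n=\{(k,l)\mid k,l\ge1,\ k+l\ge n+1\}$. With the argument $p$ suppressed, the minimal expected cost satisfies $G_0=0$ and $G_n=\min\{G_n^0,G_n^1\}$, where

$$G_n^0(k,l)=\beta_nR+PG_{n-1}(k-1,l),\qquad G_n^1(k,l)=\beta_n+G_{n-1}(k,l-1). \tag{3}$$

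An arm with quota 0 is left out of the minimum. By (1), (2) and induction, these functions are increasing and bounded by multiples of $1+R$, so the expectations exist.

Let $\Delta_n(k,l)=G_n^0(k,l)-G_n^1(k,l)$, and set $\Delta_n(k,l)=0$ if one of $n,k,l$ is 0. Write $F^+=\max\{F,0\}$ and $F^-=\min\{F,0\}$. Put $\beta_j=0$ for $j\le0$, and

$$b_j=\beta_j-\beta_{j-1},\qquad \gamma_j=\sum_{i\le j}\beta_i .$$

**LEMMA 1.** *For $n\ge1$ and $(k,l)\in C_n$,*

$$\Delta_n(k,l)=b_n(R-1)+P\Delta_{n-1}^-(k-1,l)+\Delta_{n-1}^+(k,l-1). \tag{4}$$

PROOF. For $n=1$ both sides are $\beta_1(R-1)$. For $n\ge2$ we have $G_{n-1}=G^1_{n-1}+\Delta^-_{n-1}$ at $(k-1,l)$ and $G_{n-1}=G^0_{n-1}-\Delta^+_{n-1}$ at $(k,l-1)$, also when a quota is exhausted. Thus (3) gives

$$\begin{aligned}
G_n^0(k,l)&=\beta_nR+\beta_{n-1}+PG_{n-2}(k-1,l-1)+P\Delta_{n-1}^-(k-1,l),\\
G_n^1(k,l)&=\beta_n+\beta_{n-1}R+PG_{n-2}(k-1,l-1)-\Delta_{n-1}^+(k,l-1).
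\end{aligned}$$

Subtraction gives (4). $\square$

The *stopping property* says that if $a_1$ is optimal at any stage, it remains optimal for as long as it can be pulled. In symbols, at every $p$,

$$\Delta_m(k,l)\ge0\ \Longrightarrow\ \Delta_{m-1}(k,l-1)\ge0\qquad(1\le m\le n,\ (k,l)\in C_m). \tag{5}$$

As in [6], $B_n^*$ is the set of sequences $\beta=(\beta_n,\dots,\beta_1)$ with $\beta_n>\cdots>\beta_1>0$ that have this property. The next theorem supplies examples. It is not used in the proofs of Theorems 2–4.

**THEOREM 1.** *If $b_1,\dots,b_n$ are positive and $b_1/b_2\le b_2/b_3\le\cdots\le b_{n-1}/b_n$, then $\beta\in B_n^*$.*

PROOF. Put $\delta_0=0$, and put $\delta_m=\Delta_m/b_m$ and $\rho_m=b_{m-1}/b_m$ for $m\ge1$. We prove by induction on $m$ that

$$\delta_m^-(k,l)\le\delta_{m-1}^-(k,l-1)\qquad(k\ge0,\ l\ge1,\ k+l\ge m+1),$$

which implies (5). There is nothing to prove unless $\delta_{m-1}(k,l-1)<0$, and this forces $m,l\ge2$ and $k\ge1$. In that case (4), the inductive hypothesis and $\rho_m\ge\rho_{m-1}\ge0$ give

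$$\begin{aligned}
\delta_m(k,l)&=R-1+\rho_mP\delta^-_{m-1}(k-1,l)\\
&\le R-1+\rho_{m-1}P\delta^-_{m-2}(k-1,l-1)\le\delta_{m-1}(k,l-1).\qquad\square
\end{aligned}$$

## 3. Optimal strategy.

Pulling $a_1$ for as long as possible and $a_0$ afterwards costs, by (1),

$$L_n(l)=\gamma_n+(R-1)\gamma_{n-l}.$$

Hamada and Ross define the critical value as the root of $H_n(k,l)=G_n^0(k,l)-L_n(l)$. The following theorem therefore contains theirs.

**THEOREM 2.** *Let $\beta_n>\cdots>\beta_1>0$, $(k,l)\in C_n$ and $y\in S_y$. The equation $\Delta_n(k,l;x,y)=0$ has a unique root $x=s_n(k,l;y)$. This root is strictly increasing in $y$ and is at least $s_1(1,1;y)$. Arm $a_0$ is optimal exactly when $x\le s_n(k,l;y)$, and $a_1$ exactly when $x\ge s_n(k,l;y)$.*

*If $\beta\in B_n^*$, then $H_n(k,l)$ has the same sign as $\Delta_n(k,l)$, and hence the same unique root.*

PROOF. Let $\mathcal M$ be the class of functions $F$ such that, for some $c\ge0$, we have $|F|\le c(1+R)$ and both $F$ and $cR-F$ are increasing. The two monotonicity conditions say that

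$$0\le F(q)-F(p)\le c\{R(q)-R(p)\}\qquad(p\preceq q).$$

This class contains 0 and $b_j(R-1)$ for $1\le j\le n$. It is closed under sums and under $F\mapsto F^\pm$. It is closed under $P$ by (2), because $cR-PF=P(cR-F)$. By induction, every term of (4) belongs to $\mathcal M$. Writing $\Delta=\Delta_n(k,l)$, we obtain for some $c$

$$b_n\{R(q)-R(p)\}\le\Delta(q)-\Delta(p)\le c\{R(q)-R(p)\}\qquad(p\preceq q). \tag{6}$$

So $\Delta$, like $R$, is continuous, strictly increasing and unbounded above in $x$, and strictly decreasing in $y$.

By $A_4$ and $A_5$, $R(x,y)=1$ at exactly one point, and this point is $s_1(1,1;y)$. There (4) gives $\Delta_n(k,l)\le\Delta^+_{n-1}(k,l-1)$, so $\Delta\le0$ by induction. Hence $\Delta$ has exactly one root, which is at least $s_1(1,1;y)$, and $\Delta$ is negative to its left and positive to its right. If $y'>y$, then $\Delta(s_n(k,l;y),y')<0$, so $s_n(k,l;y')>s_n(k,l;y)$.

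Finally, let $\beta\in B_n^*$. Since $L_n$ is the cost of a strategy that starts with $a_1$, we have $G_n^1\le L_n$. Thus $H_n\le\Delta<0$ to the left of the root. Where $\Delta\ge0$, the stopping property makes that strategy optimal, so $G_n=G_n^1=L_n$ and $H_n=\Delta$. $\square$

The comparisons between critical values can also be read from (4).

**THEOREM 3.** *Let $\beta_n>\cdots>\beta_1>0$, $(k,l)\in C_n$ and $y\in S_y$. Then*

(i) $s_n(1,n;y)=s_1(1,1;y)$,

(ii) $s_{n-1}(n-1,n-1;y)\le s_n(n,n;y)$ *if $n\ge2$ and $\beta\in B_n^*$,*

(iii) $s_n(k,l;y)\le s_n(k+1,l;y)$,

(iv) $s_n(k,l+1;y)\le s_n(k,l;y)$, *and*

(v) $s_{n-1}(k,l-1;y)\le s_n(k,l;y)$ *if $n,l\ge2$ and $\beta\in B_n^*$.*

PROOF. Where $R=1$, (4) gives $\Delta_n(1,n)=\Delta^+_{n-1}(1,n-1)$, which is 0 by induction. This proves (i).

Parts (iii) and (iv) follow from

$$\Delta_n(k+1,l)\le\Delta_n(k,l)\le\Delta_n(k,l+1).$$

These are equalities for $n=1$. For $n\ge2$ they follow by induction on comparing the right sides of (4) term by term. When a quota on the right is 0, the comparison needed is $\Delta^-\le0$, $0\le\Delta^+$ or $0=0$.

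Part (v) is (5) at $x=s_n(k,l;y)$, and (ii) is its case $k=l=n$. $\square$

Remark. In [6], (iv) is proved for $l=n-1$, and a remark denies monotonicity in $l$ in general. The argument above shows that it holds for every $l$.

## 4. Case of exponential distributions.

Let $Z$ be exponential with rate $u$, and let $u$ have the gamma prior with rate $w>0$ and shape $\alpha>1$. Then $p=(w,\alpha)$, the posterior parameter is $(w+z,\alpha+1)$, and $h(z|p)=\alpha w^\alpha(w+z)^{-\alpha-1}$. Conditions $A_1$–$A_5$ hold, with

$$R=\frac{w}{\alpha-1},\qquad PF(w,\alpha)=\alpha w^\alpha\int_w^\infty v^{-\alpha-1}F(v,\alpha+1)\,dv .$$

Fix $\alpha$ and $(k,l)\in C_n$ with $k\le n$. Pulling $a_0$ exactly $k$ times and $a_1$ afterwards costs

$$M_n(k)=\gamma_n+(R-1)(\gamma_n-\gamma_{n-k}).$$

For the state reached after $j$ pulls of $a_0$, $0\le j\le k-1$, write

$$\sigma_j=s_{n-j}(k-j,l;\alpha+j),\qquad T_j=\gamma_{n-j}-\gamma_{n-k}-\gamma_{n-j-l},$$

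so that

$$M_{n-j}(k-j)-L_{n-j}(l)=T_j(R-1). \tag{7}$$

For $k\ge2$ define $D_n(k,l;\alpha)$ by recursion on $k$. With the abbreviation $D_j=D_{n-j}(k-j,l;\alpha+j)$, the recursion is

$$D_0=T_1\Big(\sigma_1^{-\alpha}-\frac{\sigma_1^{1-\alpha}}{\alpha-1}\Big)-\sum_{j=1}^{k-2}\binom{-\alpha}{j}D_j\sigma_1^{\,j}. \tag{8}$$

These are the constants of [6], since $T_1=\sum_{i=n-l}^{n-1}\beta_i-\sum_{i=1}^{n-k}\beta_i$.

**THEOREM 4.** *Let $\beta\in B_n^*$, $\alpha>1$ and $(k,l)\in C_n$ with $k\le n$. Then*

$$G_n(k,l;w,\alpha)=\begin{cases}\displaystyle M_n(k)+\sum_{j=0}^{k-2}\binom{-\alpha}{j}D_jw^{\alpha+j},&0<w<\sigma_0,\\[2mm] L_n(l),&w\ge\sigma_0,\end{cases} \tag{9}$$

*and $\sigma_0=s_n(k,l;\alpha)$ is the smallest positive root of*

$$T_0\Big(\frac{w}{\alpha-1}-1\Big)+\sum_{j=0}^{k-2}\binom{-\alpha}{j}D_jw^{\alpha+j}=0. \tag{10}$$

*It is the only root if $k=1$, and the only root in $(0,\sigma_1]$ if $k\ge2$.*

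PROOF. By Theorem 2 and its proof, $G=G^0$ up to the critical value and $G=L$ from that value on. Put

$$Q_j(w)=w^{-\alpha-j}\,[G^0_{n-j}(k-j,l)-M_{n-j}(k-j)](w,\alpha+j).$$

Then $Q_{k-1}=0$, because no choice is left after the last pull of $a_0$. By (7),

$$H_n(k,l)=T_0(R-1)+w^\alpha Q_0(w). \tag{11}$$

This settles $k=1$. For $k\ge2$, subtracting $M_n(k)=\beta_nR+PM_{n-1}(k-1)$ from the first equation of (3) gives

$$Q_0(w)=\alpha\int_w^\infty v^{-\alpha-1}\,[G_{n-1}(k-1,l)-M_{n-1}(k-1)](v,\alpha+1)\,dv .$$

In particular $Q_0$ is continuous, and so is every $Q_j$ for the same reason. The integrand is $Q_1(v)$ for $v\le\sigma_1$, and by (7) the bracket is $-T_1(R-1)$ for $v\ge\sigma_1$. Using (1) in the second range, we get

$$Q_0'=-\alpha Q_1\quad(w<\sigma_1),\qquad w^\alpha Q_0(w)=-T_1(R-1)\quad(w\ge\sigma_1). \tag{12}$$

At $w=\sigma_1$ we have $R>1$, since $\sigma_1\ge s_1(1,1;\alpha+1)=\alpha$. There (11) and (12) give $H_n=(\beta_n-\beta_{n-l})(R-1)>0$. Hence $\sigma_0<\sigma_1$.

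The same argument at the later states gives $\sigma_0<\sigma_1<\cdots<\sigma_{k-1}$, and $Q_j'=-(\alpha+j)Q_{j+1}$ on $(0,\sigma_1)$ for $j\le k-2$. As $Q_{k-1}=0$, every $Q_j$ is a polynomial on this interval, and $Q_0^{(j)}=j!\binom{-\alpha}{j}Q_j$. Taylor's formula now reads

$$Q_0(w)=\sum_{j=0}^{k-2}\binom{-\alpha}{j}Q_j(0+)\,w^j\qquad(0<w\le\sigma_1). \tag{13}$$

Equating the values of $Q_0(\sigma_1)$ in (12) and (13) shows that the numbers $Q_j(0+)$ satisfy (8). Thus $Q_j(0+)=D_j$ by induction on $k$, and (9) follows. By (11), the left side of (10) equals $H_n$ on $(0,\sigma_1]$, where its only root is $\sigma_0$ by Theorem 2. $\square$

For the flowtime weights $\beta_j=j$, every $b_j$ is 1, so Theorem 1 shows that Theorem 4 applies. As an example, take $n=k=2$, $l=1$ and $\alpha=2$. Then (10) is $2(w-1)-w^2/4=0$, with roots $4\pm2\sqrt2$. The smaller root, about $1.1716$, agrees with Table 1 of [6]. The larger shows that the uniqueness of the root, stated in [6] without a range, needs a restriction such as the one in Theorem 4.

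For the geometric weights $\beta_j=\theta^{j-1}$ with $\theta>1$, the ratio $\gamma_{j-1}/\gamma_j$ is nondecreasing, so the weights are regular. Nevertheless the stopping property fails for $n\ge3$. Take $\alpha=2$ and $1<w<2$, so that $R=w$ and

$$g:=-P[(R-1)^-]=2w^2\int_w^2v^{-3}(1-v/2)\,dv=(1-w/2)^2 .$$

From (4), $\Delta_2^-(1,2)=(\theta-1)(R-1)^-$ on all of $S$, and

$$\Delta_2(2,1)=(\theta-1)(w-1)-g,\qquad \Delta_3(2,2)\ge(\theta-1)\{\theta(w-1)-g\}.$$

The ratio $g/(w-1)$ takes every positive value, so $w$ can be chosen with $\theta-1<g/(w-1)<\theta$. For $\theta=2$ one may take $w=8/7$. Then $\Delta_3(2,2)>0>\Delta_2(2,1)$. With three stages and two pulls of each arm, the only optimal start is therefore $a_1$ followed by $a_0$, contrary to Theorem 1 of [6].

Table 2 of [6] applies the explicit solution to geometric weights, so its entries for $n\ge3$ are not justified by Theorem 4. The critical values for these weights still exist by Theorem 2, satisfy (i), (iii) and (iv) of Theorem 3, and are determined by (4).
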